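# Weighted Proportionality up to One Item for Goods and for Chores: A Short Proof via Balances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents with ordinal preferences and arbitrary entitlements who divide a set of indivisible items, either all goods or all chores. Prakash and Nimbhorkar proved that some allocation is weighted proportional up to one item under every additive valuation consistent with the preferences (WSD-PROP1). We give a short, self-contained proof of this theorem, consisting of a pigeonhole step and a telescoping sum. Goods and chores use the same algorithm and the same inequality, and differ only in a starting vector. For $n$ agents and $m$ items, the allocation is found with $O(mn)$ arithmetic operations, and it is sequencible by construction.

## 1 Introduction

A basic task in fair division is to split indivisible items among agents with unequal claims. The items may be *goods*, such as the contents of an estate, or *chores*, such as the duties in an office. Weighted proportionality asks that an agent with entitlement $\alpha_i$ receive at least an $\alpha_i$ fraction of the value of the goods, or bear at most an $\alpha_i$ fraction of the burden of the chores. This can be impossible even with a single item. The usual relaxation, WPROP1, lets each agent add one good or discard one chore before the comparison.

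Often the agents report only rankings. One then wants an allocation that is WPROP1 for every additive valuation that agrees with the rankings. Such an allocation is called WSD-PROP1. The main theorem of Prakash and Nimbhorkar [1] states that one always exists, for goods and for chores, and can be found in polynomial time. This paper gives a simpler proof.

### 1.1 Our Contributions

- In Theorems 3.2 and 3.3, we prove the existence of WSD-PROP1 allocations for chores and for goods, with arbitrary nonnegative real entitlements. The proof uses no outside result.

- The two cases share one argument. Every agent holds a positive *balance*, and the pigeonhole principle assigns the turns of a picking sequence from last to first. Lemma 3.1 bounds an agent's loss in terms of her balances at the two ends. For chores we set the last balances to $1$. For goods we choose them so that the first balances are forced to be $1$.

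- The allocation comes from a picking sequence. Thus the stronger statement of [1], that a *sequencible* WSD-PROP1 allocation exists, needs no further argument.

Section 3 contains the whole proof. In Sections 4 and 5 we show that Lemma 3.1 also gives the characterization of WSD-PROP1 bundles in [1]. Together with a standard decomposition theorem, this recovers the results of [1] on linear optimization and on lotteries. We do not treat instances that mix goods with chores.

### 1.2 Related Work

The proof in [1] characterizes the fair bundles by comparing them with fractional bundles built on intervals. It then forms a bipartite graph and verifies Hall's condition. Both steps are done separately for goods and for chores. Sequencibility is obtained afterwards from rank-maximal matchings.

The closest earlier proofs use picking sequences. In 2021, Chakraborty, Schmidt-Kraepelin and Suksompong [2, Theorem 3.3] characterized the sequences that guarantee WPROP1 for goods, and showed that Jefferson's apportionment method produces one. Our Lemma 3.1 is a summation by parts. It extends the sufficiency half of their characterization to values of either sign. Chakraborty, Segal-Halevi and Suksompong [3] reached the result for goods through a weighted envy condition.

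In 2023, Wu, Zhang and Zhou [4] treated chores by reversing a different apportionment sequence, that of Adams. They prove weighted envy-freeness up to one item by comparing two integrals for each pair of agents, and then deduce WPROP1. The same method underlies recent work of Teh [5]. Feige and Huang [6] obtained picking sequences for chores by passing to identically ordered instances and rounding a fractional allocation. Finally, for either kind of item, one can round the proportional fractional allocation with the decomposition theorem and utility guarantee of Budish, Che, Kojima and Milgrom [7]. Hoefer, Schmalhofer and Varricchio [8] apply these tools to goods with entitlements.

We borrow two ideas. Building a sequence for chores from its last turn comes from [4, 6], and for chores our rule is a greedy rounding of the kind used in [6]. Keeping a running account of turns owed and taken is classical in the chairman assignment and carpool problems [9, 10].

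What we have not found in earlier work is that this same backward rule serves for goods, with one inequality settling both cases. This is the source of the simplification. Compared with [1, 7], the proof needs no matching or decomposition theorem. Compared with [2, 3, 4, 6], it replaces two rules and two analyses by one of each. It uses no divisor method, no comparison between agents' bundles, and no reduction to identical rankings.

## 2 Preliminaries

There are $n$ agents $a_1,\dots,a_n$ and a set $B$ of $m\ge 1$ items, which are either all goods or all chores. Agent $a_i$ has an entitlement $\alpha_i\ge 0$, where $\sum_i\alpha_i=1$. She also has a ranking $\pi_i(1),\dots,\pi_i(m)$ of $B$. Goods are ranked from best to worst, and chores from heaviest to lightest.

Let $\mathscr U(\pi_i)$ be the set of additive valuations $v$ with
$$v(\pi_i(1))\ge\dots\ge v(\pi_i(m))\ge 0 .$$
Here $v$ measures utility for goods and disutility for chores. An *allocation* $X=(X_1,\dots,X_n)$ is a partition of $B$ into possibly empty bundles. We write $[b\in T]$ for the number that is $1$ if $b\in T$ and $0$ otherwise.

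### 2.1 Fairness and Efficiency Notions

**Definition 2.1 (WSD-PROP1).** A bundle $T$ is WSD-PROP1 for $a_i$ if the following holds for every $v\in\mathscr U(\pi_i)$.

- For chores: $T=\emptyset$, or $v(T)-v(b)\le\alpha_i v(B)$ for some $b\in T$.
- For goods: $T=B$, or $v(T)+v(b)\ge\alpha_i v(B)$ for some $b\in B\setminus T$.

An allocation $X$ is WSD-PROP1 if each $X_i$ is WSD-PROP1 for $a_i$.

**Definition 2.2 (Sequencibility).** A *picking sequence* assigns each of the turns $1,\dots,m$ to an agent. In her turn, an agent takes her favorite remaining item, that is, her best remaining good or her lightest remaining chore. An allocation is *sequencible* if some picking sequence produces it.

## 3 Existence and Computation of WSD-PROP1 Allocations via Balances

A *balance vector* is a vector of $n$ positive real numbers with sum $n$.

> **Algorithm 1 (Balance Algorithm).**
>
> **Input:** an instance and a balance vector $c^m$.
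>
> 1. For $k=m,m-1,\dots,1$: add $(\alpha_1,\dots,\alpha_n)$ to $c^k$, give turn $k$ to any agent whose entry now exceeds $1$, and subtract $1$ from her entry. Call the result $c^{k-1}$.
> 2. Let the agents pick in turns $1,\dots,m$, and return the resulting allocation $X$.

After each addition the $n$ entries sum to $n+1$, so one of them exceeds $1$. Hence Step 1 never gets stuck, and every $c^k$ is a balance vector. If $b_k$ denotes the item picked in turn $k$, then by construction
$$c_i^k-c_i^{k-1}=[b_k\in X_i]-\alpha_i .\tag{1}$$

The analysis concerns one agent at a time.

**Lemma 3.1.** *Let $u$ be an additive real-valued function on $B$, let $T\subseteq B$, and let $0\le\alpha\le 1$. Suppose that $B$ is listed as $b_1,\dots,b_m$ so that $u(b_j)\ge u(b_k)$ whenever $b_j\in T$ and $j<k$. Let $c^0,\dots,c^m$ be nonnegative numbers with $c^k-c^{k-1}=[b_k\in T]-\alpha$. Let $L\le H$ be such that $u(b)\ge L$ for all $b\in T$, and $u(b)\le H$ for all $b\notin T$. Then*
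$$u(T)-\alpha\,u(B)\ \ge\ c^mL-c^0H .$$

*Proof.* Let $h_k$ be the minimum of $H$ and the values of the items in $T\cap\{b_1,\dots,b_k\}$. Then $H=h_0\ge h_1\ge\dots\ge h_m\ge L$.

If $b_k\in T$, then $u(b_k)\ge h_k$ and $c^k\ge c^{k-1}$. If $b_k\notin T$, then $u(b_k)\le h_k$ and $c^k\le c^{k-1}$. In both cases,
$$(c^k-c^{k-1})\,u(b_k)\ \ge\ (c^k-c^{k-1})\,h_k\ \ge\ c^kh_k-c^{k-1}h_{k-1},$$
where the last step uses $c^{k-1}\ge0$. Sum over $k$. The left side gives $u(T)-\alpha u(B)$, and the right side telescopes to $c^mh_m-c^0H\ge c^mL-c^0H$. ∎

Now fix an agent $a_i$ and a valuation $v\in\mathscr U(\pi_i)$. Put $u=-v$ for chores and $u=v$ for goods. In Algorithm 1, each item she picks has $u$-value at least that of every item picked later. By (1), Lemma 3.1 therefore applies with $T=X_i$, $\alpha=\alpha_i$ and her balances $c_i^0,\dots,c_i^m$.

**Theorem 3.2.** *Every instance of chores has a sequencible WSD-PROP1 allocation.*

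*Proof.* Run Algorithm 1 from $c^m=(1,\dots,1)$. If $X_i\ne\emptyset$, let $b$ be the heaviest chore of $X_i$ for $a_i$. Lemma 3.1 with $L=-v(b)$ and $H=0$ gives $v(X_i)-\alpha_iv(B)\le v(b)$. ∎

**Theorem 3.3.** *Every instance of goods has a sequencible WSD-PROP1 allocation.*

*Proof.* Choose any integers $t_i\ge\lfloor m\alpha_i\rfloor$ with sum $m$. The numbers $c_i^m=1+t_i-m\alpha_i$ are positive and sum to $n$. Run Algorithm 1 from this vector. Summing (1) over $k$ gives $c_i^0=1+t_i-|X_i|$. So $c^0$ consists of $n$ positive integers with sum $n$, which forces $c^0=(1,\dots,1)$.

If $X_i\ne B$, let $b$ be the best good outside $X_i$ for $a_i$. Lemma 3.1 with $L=0$ and $H=v(b)$ gives $v(X_i)-\alpha_iv(B)\ge -v(b)$. ∎

Step 1 takes $O(n)$ operations per turn, and in Step 2 each agent scans her ranking once. Both allocations are therefore computed with $O(mn)$ arithmetic operations and comparisons. Every balance of $a_i$ has the form $p+q\alpha_i$ with integers $p,q$ of magnitude $O(m)$, so the running time is polynomial for rational entitlements written in binary. This completes the proof of the main theorem of [1].

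**Example.** Take four goods, entitlements $(\frac12,\frac13,\frac16)$ and $t=(2,1,1)$. In units of $\frac16$, one run from $c^4$ to $c^0$ is
$$(6,4,8)\xrightarrow{a_1}(3,6,9)\xrightarrow{a_3}(6,8,4)\xrightarrow{a_2}(9,4,5)\xrightarrow{a_1}(6,6,6).$$
Reading the labels from right to left gives the picking sequence $a_1,a_2,a_3,a_1$.

## 4 Optimizing Over Allocations

Nothing from here on is needed for Section 3. We first use Lemma 3.1 to describe all fair bundles. Let $P_{i,k}=\{\pi_i(1),\dots,\pi_i(k)\}$, with $P_{i,0}=\emptyset$.

**Proposition 4.1.** *A bundle $T$ is WSD-PROP1 for $a_i$ if and only if, for all $1\le k\le m$,*
$$|T\cap P_{i,k}|\le\lfloor k\alpha_i\rfloor+1\ \ \text{(chores)},\qquad |T\cap P_{i,k}|\ge\lceil k\alpha_i\rceil-1\ \ \text{(goods)}.\tag{2}$$

*Proof.* For necessity, apply Definition 2.1 to the valuation that is $1$ on the items of $P_{i,k}$ and $0$ elsewhere, and round the resulting bound.

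For sufficiency, list $B$ from the favorite item of $a_i$ to her least favorite. For $0\le k\le m$, set
$$c^{m-k}=1+k\alpha_i-|T\cap P_{i,k}|\ \ \text{(chores)},\qquad c^k=1+|T\cap P_{i,k}|-k\alpha_i\ \ \text{(goods)}.$$
These numbers are nonnegative by (2), and they have the increments required in Lemma 3.1. Also $c^m=1$ for chores and $c^0=1$ for goods. Apply the lemma with $u$, $L$ and $H$ chosen as in Theorems 3.2 and 3.3, with $T$ in place of $X_i$. ∎

Suppose $\alpha_i>0$, and let $r_1<r_2<\cdots$ be the ranks of the items of $T$. For chores, (2) says that $r_\ell\ge\lceil(\ell-1)/\alpha_i\rceil$ for every $\ell\le|T|$. For goods, it says that $r_\ell$ exists and is at most $\lfloor\ell/\alpha_i\rfloor+1$ whenever $1\le\ell<m\alpha_i$. These are the conditions that define the bipartite graphs of [1].

To pass from bundles to a polytope, we use the following known theorem in the standard way [7, 8]. A family of sets is *laminar* if any two members are disjoint or nested.

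**Theorem 4.2 (Budish, Che, Kojima and Milgrom [7]).** *Let $\mathcal H$ be a union of two laminar families of sets of matrix positions. For each set in $\mathcal H$, prescribe integer lower and upper bounds on the sum of its entries. Every real matrix that obeys these bounds is a convex combination of integer matrices that obey them. For rational input, such a combination can be computed in polynomial time.*

Let $Q$ be the polytope of nonnegative matrices $(x_{i,b})$ such that $\sum_i x_{i,b}=1$ for every item $b$, and (2) holds for all $i$ and $k$ with $\sum_{b\in P_{i,k}}x_{i,b}$ in place of $|T\cap P_{i,k}|$.

**Corollary 4.3.** *For goods and for chores, the extreme points of $Q$ are exactly the WSD-PROP1 allocations. For rational data, any linear objective can thus be optimized over these allocations in polynomial time.*

*Proof.* The columns and the single entries form one laminar family, and the sets $\{i\}\times P_{i,k}$ form another. By Theorem 4.2, $Q$ is the convex hull of its integer points. These are $0/1$ matrices, so each is extreme, and by Proposition 4.1 they are the WSD-PROP1 allocations. As $Q$ has $O(mn)$ constraints, linear programming gives the second claim. ∎

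## 5 Best of Both Worlds

A lottery over allocations of goods is *ex-ante WSD-EF* (weighted envy-free under all consistent valuations) if
$$\alpha_j\,\mathbb E[v(X_i)]\ \ge\ \alpha_i\,\mathbb E[v(X_j)]\qquad\text{for all } i,j \text{ and all } v\in\mathscr U(\pi_i).$$
For chores the inequality is reversed. As in [1], we decompose the proportional fractional allocation.

**Corollary 5.1.** *For goods and for chores, there is an ex-ante WSD-EF lottery supported on WSD-PROP1 allocations. For rational entitlements, it can be computed in polynomial time.*

*Proof.* The matrix $x_{i,b}=\alpha_i$ lies in $Q$, since $\lceil k\alpha_i\rceil-1\le k\alpha_i\le\lfloor k\alpha_i\rfloor+1$. Theorem 4.2 writes it as a lottery over integer points of $Q$. In this lottery $\mathbb E[v(X_j)]=\alpha_jv(B)$ for every $j$ and every additive $v$, so the required inequalities hold with equality. ∎

## 6 Conclusion

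The existence of sequencible WSD-PROP1 allocations, for chores and for goods, follows from one rule and one inequality. The rule keeps all balances positive, and the inequality has one error term for each end of the picking sequence. The signs of the values remove one term, and the starting vector reduces the other to a single item. When goods and chores are mixed, both terms can be present, so our argument does not settle the mixed case raised in [1].
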